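\documentclass[letterpaper,12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\PS}{\mathrm{PS}}
\newcommand{\dd}{\,\mathrm{d}}

\title{An Efficient Auction for Power-Law Perceived Payments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vickrey's auction is truthful and Pareto efficient when bidders perceive payments linearly. We ask what takes its place in the model of Greenwald, Oyakawa, and Syrgkanis, where a divisible good is sold and a bidder with private value $v>0$ who pays $p\ge0$ for a share $x$ has utility $vx-q(p)$, with $q$ convex. Already for $q(p)=p^2$, neither Vickrey's allocation rule nor the allocation in proportion to values gives an efficient auction.

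We answer the question when all bidders have $q(p)=p^d$, for every real $d>1$ and every number $n\ge2$ of bidders. Exactly one auction is dominant-strategy truthful, individually rational, Pareto efficient, and gift-free, meaning that a bidder's share tends to zero with her value. It is described by a random walk in the plane with one step per bidder: a bidder's share is the probability that her step is longer than the vector sum of all the others. For $d=2$, the auction has a closed form in terms of the birthday problem.

The revenue of this auction never falls when a value rises. On every profile it is at least $d^{-1/d}>0.69$ times the full-information revenue from all bidders but the highest, and no truthful, individually rational auction guarantees a larger constant for all $n$. Some restriction on $q$ is needed: for one piecewise-linear $q$ and three bidders, no auction has the four properties.
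\end{abstract}

\section{Introduction}

Auction theory has two basic designs for a single good: Myerson's~\cite{Myerson}, which maximizes expected revenue, and Vickrey's~\cite{Vickrey}, which leaves no gains from trade. Both assume that utility is linear in money. Greenwald, Oyakawa, and Syrgkanis~\cite{GOS16} study what becomes of the first when bidder $i$'s utility is $v_ix_i-q_i(p_i)$, where $q_i$ is a convex \emph{perceived payment} function. Their running example is $q_i(p)=p^2$. We study what becomes of the second.

The question has a concrete meaning in their main application. A government divides a fixed subsidy among power companies. Company $i$ receives the fraction $x_i$ and delivers $p_i$ units of power, at cost $q_i(p_i)/v_i$. Pareto efficiency asks that the subsidy be spent in full and that the power be produced at the least total cost. Can both be achieved when the $v_i$ are private?

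One might expect to achieve them by maximizing the \emph{pseudo-surplus} $\sum_i\sqrt{v_ix_i}$ of~\cite{GOS16}, which allocates in proportion to values. That auction is inefficient. With quadratic costs, efficiency requires the \emph{payments} to be proportional to values. Incentive compatibility then determines the shares from the payments, and the shares must add up to one on every profile. This is an integral equation in $n$ variables, and its solution is of use only if it makes every bidder's payment nonnegative and monotone in her value. We solve the equation and show that the solution has these properties.

\paragraph{Summary of Results}

Let $n\ge2$ bidders have values in $(0,\infty)$ and $q_i(p)=p^d$, for a common $d>1$. Give bidder $i$ the weight $w_i=v_i^{1/(d-1)}$. Let $X_1,\dots,X_n$ be independent, rotationally symmetric random vectors in the plane, where $|X_i|^2$ has the gamma distribution with shape $d$ and scale $w_i$. The \emph{random walk auction} is the deterministic auction
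\[
x_i=\Pr\Big[\,|X_i|>\Big|\sum_{j\ne i}X_j\Big|\,\Big],\qquad p_i=w_iK^{1/d},
\]
where $K/\pi$ is the density of $X_1+\dots+X_n$ at the origin. Our main result, Theorem~\ref{thm:main}, is that this auction is dominant-strategy truthful, individually rational, and Pareto efficient. It is also the only such auction in which a bidder's share tends to zero with her value.

For $d=2$ the description becomes finite (Theorem~\ref{thm:birthday}). Draw bidders' names with replacement, in proportion to their values, until a name repeats. Then
\[
p_i=v_i\sqrt{\frac{\Pr[\text{the number of draws is odd}]}{v_1+\dots+v_n}}.
\]
The shares have a similar form, and the whole outcome is computed with $O(n^2)$ arithmetic operations and one square root.

Although revenue plays no part in the design, the auction collects a large share of what is available. Its revenue is nondecreasing in every value, and is always at least $d^{-1/d}$ times the optimal pseudo-surplus of all bidders but the highest (Theorem~\ref{thm:revenue}). No truthful, individually rational auction, efficient or not, guarantees a larger constant for all $n$ (Theorem~\ref{thm:tight}). Appendix~\ref{app} shows that the existence theorem does not extend to all convex $q$.

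\paragraph{Related Work}

The model, pseudo-surplus, and the proportional allocation come from~\cite{GOS16}. A sequel~\cite{GOS17} gives simple approximately optimal auctions for $q(p)=p^d$ with $d\ge2$, when values are i.i.d.\ with monotone hazard rate. Both papers are concerned with revenue.

The closest result on efficiency is due to Baisa~\cite{Baisa}. For multi-unit auctions with non-quasilinear preferences, he proves that an efficient dominant-strategy auction exists when there are two bidders with single-dimensional types, and he proves an impossibility theorem for multi-dimensional types. His preferences are far more general than ours. Our theorem concerns a divisible good, allows any number of bidders, and gives the auction explicitly.

For many bidders, efficient truthful auctions are known under unit demand~\cite{DG,MS}. They are also known when utility is linear in money up to a public hard limit on payments, where they are clinching auctions~\cite{DLN,BCMX,GMP}. We know of no earlier auction of this kind, other than giving the good away, for many bidders who share a divisible good and whose cost of paying is strictly convex.

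The random walk identity behind feasibility (Lemma~\ref{lem:sum}) is not new. For steps of equal length it is Rayleigh's theorem on planar walks, which Kenyon and Winkler~\cite{KW} reproved, and Bernardi~\cite{Bernardi} states it for three steps of arbitrary lengths. We give the short argument by Cauchy's formula that is familiar from the theory of Ronkin functions~\cite{PR}. What we add is that, for gamma-distributed squared lengths, the same probabilities satisfy the incentive constraints of an efficient auction.

In its reverse form the model is related to budget-feasible procurement. There, Anari, Goel, and Nikzad~\cite{AGN} find the best guarantee in large markets, and Neogi, Pashkovich, and Swamy~\cite{NPS} use a benchmark that deletes one seller. For a single agent, Bergemann, Heumann, and Morris~\cite{BHM} find the best prior-free profit guarantee under constant elasticity, with Pareto distributions as the worst case. The proof of Theorem~\ref{thm:tight} uses the same kind of distribution.

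\section{Our Model}

One unit of a divisible good is sold to $n\ge2$ bidders. Bidder $i$ has a private value $v_i\in(0,\infty)$. She also has a publicly known function $q_i:[0,\infty)\to[0,\infty)$, which is convex and strictly increasing, with $q_i(0)=0$. An \textbf{outcome} consists of shares $x_i\ge0$ with $\sum_ix_i\le1$ and payments $p_i\ge0$. It gives bidder $i$ the utility $v_ix_i-q_i(p_i)$ and the auctioneer the revenue $\sum_ip_i$. An auction maps each profile $\vv=(v_i,\vv_{-i})$ to an outcome. We write $Q_i(\vv)=q_i(p_i(\vv))$ for the perceived payment.

By the \textbf{power case} we mean that $q_i(p)=p^d$ for all $i$, with $d>1$. (The functions $q_i(p)=b_ip^d$ reduce to this case on replacing $v_i$ by $v_i/b_i$.) In the power case we use the notation
\[
a=d-1,\qquad w_i=v_i^{1/a},\qquad W=\sum_jw_j,\qquad s_i=\frac{w_i}{W}.
\]

\subsection{Constraints}

As in~\cite{GOS16}, an auction is \textbf{robust} if it is incentive compatible (IC) and individually rational (IR) on every profile. That is, for all $i$, $\vv$, and $t>0$,
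\[
v_ix_i(\vv)-Q_i(\vv)\ \ge\ \max\{v_ix_i(t,\vv_{-i})-Q_i(t,\vv_{-i}),\ 0\}.
\]
A robust auction is \textbf{gift-free} if $x_i(t,\vv_{-i})\to0$ as $t\to0$, for all $i$ and $\vv_{-i}$. In the energy application, this says that a company that cannot produce receives no subsidy.

\subsection{Efficiency}

An outcome is \textbf{efficient} at $\vv$ if no other outcome weakly increases the revenue and every bidder's utility, and strictly increases one of them. An auction is efficient if its outcome is efficient at every profile.

\section{Myerson's Formula, Solved for the Allocation}

Efficiency constrains the payments, so we use Myerson's characterization~\cite{Myerson} in the form that recovers shares from payments.

\begin{lemma}\label{lem:myerson}
An auction is robust and gift-free if and only if, for all $i$ and $\vv_{-i}$, the perceived payment $Q_i$ is nondecreasing in $v_i$ and
\begin{equation}\label{eq:myerson}
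x_i(\vv)=\frac{Q_i(\vv)}{v_i}+\int_0^{v_i}\frac{Q_i(t,\vv_{-i})}{t^2}\dd t .
\end{equation}
\end{lemma}

\begin{proof}
Regard $x_i$ and $Q_i$ as functions of $c=1/v_i$, and let $U(c)=x_i(c)-cQ_i(c)$. IC says that $U(c')\ge U(c)-(c'-c)Q_i(c)$ for all $c,c'$. This holds if and only if $Q_i$ is nonincreasing in $c$ and $U(c)-U(c')=\int_c^{c'}Q_i$. In that case $U$ is nonincreasing, so IR says that $U(\infty)\ge0$. Under both conditions $Q_i$ is monotone and integrable at infinity, so $cQ_i(c)\to0$ and $x_i(c)\to U(\infty)$ as $c\to\infty$. The auction is therefore gift-free exactly when $U(\infty)=0$, and $U(c)=\int_c^\infty Q_i$ is Equation~\eqref{eq:myerson}.
\end{proof}

\section{Efficiency vs.\ Pseudo-Surplus}

Write $q_i^-$ and $q_i^+$ for the left and right derivatives of $q_i$.

\begin{lemma}\label{lem:eff}
Consider an outcome that gives every bidder nonnegative utility. If it is efficient, then $\sum_ix_i=1$ and
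\begin{equation}\label{eq:marginal}
\frac{q_i^-(p_i)}{v_i}\le\frac{q_j^+(p_j)}{v_j}\qquad\text{for all $i,j$ with $p_i>0$.}
\end{equation}
In the power case, it is efficient if and only if $\sum_ix_i=1$ and $\pp=\kappa\ww$ for some $\kappa\ge0$.
\end{lemma}

\begin{proof}
Any unallocated supply could be given to a bidder, so $\sum_ix_i=1$. Suppose that~\eqref{eq:marginal} fails for $i,j$, and choose $r$ strictly between its two sides. Since $p_i>0$, we have $x_i>0$. Move $\epsilon$ units of payment and $r\epsilon$ units of the good from $i$ to $j$. For small $\epsilon>0$ both bidders gain and the revenue is unchanged, a contradiction.

In the power case, \eqref{eq:marginal} says that the numbers $p_i^a/v_i$ are all equal, that is, $\pp=\kappa\ww$. Conversely, suppose $\sum_ix_i=1$ and $\pp=\kappa\ww$, and let every bidder weakly prefer $(\xx',\pp')$. If $\kappa=0$, then $x_i'\ge x_i$ for all $i$, which forces $\xx'=\xx$ and $\pp'=\mathbf{0}$. If $\kappa>0$, then $\lambda=v_i/q_i'(p_i)$ does not depend on $i$. By convexity,
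\[
v_i(x_i'-x_i)\ge q_i(p_i')-q_i(p_i)\ge q_i'(p_i)(p_i'-p_i),
\]
so $p_i'-p_i\le\lambda(x_i'-x_i)$, strictly if $i$ strictly gains. Summing over $i$ shows that the revenue does not rise, and that it falls if any bidder strictly gains.
\end{proof}

In the power case, the optimal \textbf{pseudo-surplus}~\cite{GOS16,GOS17} is
\[
\PS(\vv)=\max_{\xx}\sum_i(v_ix_i)^{1/d}=W^{a/d},
\]
attained at $x_i=s_i$. It is the revenue of an auctioneer who knows the values and need only respect IR.

\begin{example}\label{ex:two}
Let $d=2$ and $\vv=(3,1)$, so that efficiency requires $p_1=3p_2$. Vickrey's allocation rule charges $\pp=(1,0)$. The rule $x_i=s_i$ has perceived payments $Q_i=v_j\ln(1+v_i/v_j)-v_iv_j/(v_i+v_j)$, where $j$ is the other bidder, so it charges $\pp\approx(0.798,0.336)$. Neither outcome is efficient. \qed
\end{example}

\begin{remark}
Gifts must be excluded to obtain uniqueness. In the power case the first unit of payment has no marginal cost, and by Lemma~\ref{lem:eff} it is efficient to hand out fixed shares for free. That auction is robust, but it ignores the bids and raises nothing.
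\end{remark}

Now suppose that $p_i=w_iK(\ww)^{1/d}$ for some function $K\ge0$, so that $Q_i=w_i^dK$. Substituting $v_i=w_i^a$ turns Equation~\eqref{eq:myerson} into
\begin{equation}\label{eq:share}
x_i=w_iK+a\,I_iK,\qquad\text{where}\quad (I_iK)(\ww)=\int_0^{w_i}K(t,\ww_{-i})\dd t .
\end{equation}
The two lemmas therefore reduce our problem to one about a single function.

\begin{corollary}\label{cor:reduce}
In the power case, an auction is robust, gift-free, and efficient if and only if it is given by $p_i=w_iK^{1/d}$ and Equation~\eqref{eq:share}, for a function $K:(0,\infty)^n\to[0,\infty)$ such that each $w_i^dK$ is nondecreasing in $w_i$ and
\begin{equation}\label{eq:balance}
WK+a\sum_{i=1}^nI_iK=1 .
\end{equation}
\end{corollary}

\section{The Random Walk Auction}

From here until the appendix we work in the power case. Identify the plane with $\mathbb{C}$. Let $\xi,\xi_1,\dots,\xi_n$ have the gamma density $t^ae^{-t}/\Gamma(d)$, and let $\omega_1,\dots,\omega_n$ be uniform on the unit circle, all independent. Put
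\[
X_i=\sqrt{w_i\xi_i}\;\omega_i,\qquad Y_i=\sum_{j\ne i}X_j .
\]
The step $X_i$ has density $\varphi_{w_i}$, where
\[
\varphi_w(z)=\frac{|z|^{2a}e^{-|z|^2/w}}{\pi\,\Gamma(d)\,w^d}.
\]
The \textbf{random walk auction} is defined by
\begin{equation}\label{eq:auction}
K(\ww)=\pi\,(\varphi_{w_1}*\dots*\varphi_{w_n})(0),\qquad
x_i=\Pr\big[|X_i|>|Y_i|\big],\qquad p_i=w_iK^{1/d}.
\end{equation}

The density $f_i$ of $Y_i$ is a convolution of the $\varphi_{w_j}$, so it is bounded, continuous, and radial. Hence $|Y_i|^2$ has the bounded continuous density $g_i(r)=\pi f_i(\sqrt r)$. Let $G_i$ be its distribution function. None of $f_i$, $g_i$, $G_i$ depends on $w_i$. Since $K=\pi\,\E f_i(-X_i)$, we have, for every $i$,
\begin{equation}\label{eq:onevar}
K=\E\,g_i(w_i\xi),\qquad x_i=\E\,G_i(w_i\xi).
\end{equation}
The plane is what makes this work. In two dimensions, the density of a radial vector is a constant multiple of the density of its squared length, so the same $K$ appears for every bidder.

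\subsection{Feasibility}

The shares are a proportional allocation with complex weights, taken in expectation.

\begin{lemma}\label{lem:sum}
We have $x_i=\E\big[X_i/(X_1+\dots+X_n)\big]$. In particular, $\sum_ix_i=1$.
\end{lemma}

\begin{proof}
For every $z$ we have $\E\,|z+Y_i|^{-1}\le1+2\pi\sup f_i$, so $X_i/(X_i+Y_i)$ is integrable. Condition on $|X_i|=r$ and $Y_i=y$, where almost surely $|y|\ne r$. By Cauchy's formula, the average of $X_i/(X_i+Y_i)$ over $\omega_i$ is
\[
\frac1{2\pi\mathrm{i}}\oint_{|z|=r}\frac{\mathrm{d}z}{z+y}=
\begin{cases}1,&|y|<r,\\0,&|y|>r.\end{cases}
\]
Taking expectations proves the claim.
\end{proof}

\subsection{Incentives}

\begin{lemma}\label{lem:ic}
The random walk auction satisfies Equation~\eqref{eq:share}, and $w_i^dK$ is increasing in $w_i$.
\end{lemma}

\begin{proof}
By~\eqref{eq:onevar} and Tonelli's theorem,
\[
I_iK=\E\int_0^{w_i}g_i(t\xi)\dd t=\E\left[\frac{G_i(w_i\xi)}{\xi}\right].
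\]
Next we integrate by parts. The boundary terms vanish because $a>0$, so
\begin{align*}
w_iK&=\frac1{\Gamma(d)}\int_0^\infty w_i\,g_i(w_it)\,t^ae^{-t}\dd t\\
&=\frac1{\Gamma(d)}\int_0^\infty G_i(w_it)\Big(1-\frac at\Big)t^ae^{-t}\dd t
\;=\;x_i-a\,I_iK .
\end{align*}
This is Equation~\eqref{eq:share}. Finally, the substitution $r=w_it$ gives
\[
w_i^dK=\frac1{\Gamma(d)}\int_0^\infty g_i(r)\,r^ae^{-r/w_i}\dd r ,
\]
which is increasing in $w_i$.
\end{proof}

\subsection{Uniqueness}

\begin{lemma}\label{lem:unique}
The function $K$ of Equation~\eqref{eq:auction} is the only function that satisfies the conditions of Corollary~\ref{cor:reduce}.
\end{lemma}

\begin{proof}
It satisfies them by Lemmas~\ref{lem:sum} and~\ref{lem:ic}. It is also continuous, because $w\mapsto\varphi_w$ is continuous both in $L^1$ and in the supremum norm.

Let $K'$ be another such function. Then $K'\prod_jw_j^d$ is nondecreasing in every coordinate, and so it is Lebesgue measurable. (The boundary of each upper level set meets each line parallel to $(1,\dots,1)$ at most once, and is therefore null.)

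Put $D=K'-K$. For both $K$ and $K'$, every term of~\eqref{eq:balance} is nonnegative. Hence $|D|\le1/W$ and $|I_iD|\le1/a$, and
\begin{equation}\label{eq:homog}
WD+a\sum_iI_iD=0 .
\end{equation}
Since $n\ge2$, the function $1/W$ is integrable on the cube $C=(0,L)^n$. So are $WD^2$ and $D\,I_iD$. As a function of $w_i$, the integral $I_iD$ is absolutely continuous, vanishes at $0$, and has derivative $D$ almost everywhere. Therefore
\[
\int_0^LD\,I_iD\dd w_i=\frac12\big((I_iD)(L,\ww_{-i})\big)^2\ge0 .
\]
Multiplying~\eqref{eq:homog} by $D$ and integrating over $C$ now gives $\int_CWD^2\le0$. As $L$ is arbitrary, $K'=K$ almost everywhere.

Every $\ww$ is thus a limit of points of agreement that are larger in all coordinates, and also of points of agreement that are smaller in all coordinates. Monotonicity of $K'\prod_jw_j^d$ and continuity of $K$ give $K'(\ww)=K(\ww)$.
\end{proof}

Together with Corollary~\ref{cor:reduce}, these lemmas prove our main result.

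\begin{theorem}\label{thm:main}
Let $n\ge2$ bidders have values in $(0,\infty)$, and let $q_i(p)=p^d$ for all $i$, with $d>1$. The random walk auction is robust, gift-free, and efficient, and it is the only auction with these properties.
\end{theorem}

\section{Closed-Form Solutions}

\subsection{Two Bidders}

When $n=2$ the directions of the steps do not matter, and $x_1=\Pr[w_1\xi_1>w_2\xi_2]$. The ratio $\xi_2/(\xi_1+\xi_2)$ has the beta distribution with parameters $(d,d)$, and by~\eqref{eq:onevar}, $K$ is the integral of the product of two gamma densities. Thus
\[
x_i=\frac{\Gamma(2d)}{\Gamma(d)^2}\int_0^{s_i}\big(t(1-t)\big)^{a}\dd t,
\qquad
K=\frac{\Gamma(2d-1)}{\Gamma(d)^2}\cdot\frac{(s_1s_2)^a}{W}.
\]

\begin{example}
For $d=2$ we get $x_i=3s_i^2-2s_i^3$. This is the chance that bidder $i$ wins a best-of-three match in which she wins each game with probability $s_i$. In Example~\ref{ex:two}, the outcome is $\xx=(27/32,\,5/32)$ and $\pp=\sqrt{3/32}\,(3,1)\approx(0.919,0.306)$. \qed
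\end{example}

\subsection{Quadratic Perceived Payments}

Let $d=2$, so that $w_i=v_i$. Draw names independently, choosing $j$ with probability $s_j$. Let $\tau$ be the index of the first draw that repeats an earlier name. Let $\tau_i$ be the index of the first draw that either repeats an earlier name or equals $i$.

\begin{theorem}\label{thm:birthday}
For $d=2$ and $n\ge2$, the random walk auction is
\[
x_i=s_i\big(\Pr[\tau\text{ is odd}]+\Pr[\tau_i\text{ is odd}]\big),
\qquad
p_i=v_i\sqrt{\frac{\Pr[\tau\text{ is odd}]}{W}} .
\]
Its outcome can be computed with $O(n^2)$ arithmetic operations and one square root.
\end{theorem}

\begin{proof}
Let $e_k$ be the $k$th elementary symmetric polynomial. Then $\Pr[\tau>k]=k!\,e_k(\mathbf{s})$ and $\Pr[\tau_i>k]=k!\,e_k(\mathbf{s}_{-i})$. The sum $\sum_{k=0}^{\tau-1}(-1)^k$ is the indicator that $\tau$ is odd, so
\begin{equation}\label{eq:parity}
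\Pr[\tau\text{ is odd}]=\sum_{k\ge0}(-1)^kk!\,e_k(\mathbf{s}),\qquad
\Pr[\tau_i\text{ is odd}]=\sum_{k\ge0}(-1)^kk!\,e_k(\mathbf{s}_{-i}).
\end{equation}

The Fourier transform of $e^{-|z|^2/w}/\pi$ at frequency $u$ is $we^{-\theta w}$, where $\theta=|u|^2/4$. For $d=2$, the density $\varphi_w$ is the derivative of this function with respect to $w$, so its transform is $(1-\theta w)e^{-\theta w}$. Fourier inversion at the origin gives
\[
K=\int_0^\infty e^{-\theta W}\prod_j(1-\theta v_j)\dd\theta=\frac{\Pr[\tau\text{ is odd}]}{W},
\]
where we expanded the product and used $\int_0^\infty\theta^ke^{-\theta W}\dd\theta=k!/W^{k+1}$. Since $\int_0^v(1-\theta t)e^{-\theta t}\dd t=ve^{-\theta v}$, we likewise obtain
\[
I_iK=v_i\int_0^\infty e^{-\theta W}\prod_{j\ne i}(1-\theta v_j)\dd\theta=s_i\Pr[\tau_i\text{ is odd}].
\]
The formula for $x_i$ follows from~\eqref{eq:share}. To evaluate~\eqref{eq:parity}, expand $\prod_j(1+s_jt)$ once and divide it by $1+s_it$ for each $i$.
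\end{proof}

\begin{example}
For $\vv=(2,1,1)$, the indices $\tau,\tau_1,\tau_2,\tau_3$ are odd with probabilities $\frac7{16},\frac58,\frac12,\frac12$. Hence $\xx=(\frac{34}{64},\frac{15}{64},\frac{15}{64})$ and $\pp=\frac{\sqrt7}{8}(2,1,1)$. \qed
\end{example}

\begin{remark}
A bidder's share can rise when a rival bids more. With $d=2$ and $n=3$, the ratio $x_1/v_1$ tends to $4v_2v_3/(v_2+v_3)^3$ as $v_1\to0$, and this limit is increasing in $v_2$ for $v_2<v_3/2$. In terms of the walk, a longer second step is more likely to cancel the third. By uniqueness, no robust, gift-free, efficient auction avoids this effect.
\end{remark}

\section{Revenue}

The revenue of the random walk auction is $R=WK^{1/d}$, of which bidder $i$ pays the fraction $s_i$. With linear payments, Vickrey's auction earns the optimal surplus of all bidders but the highest. The corresponding benchmark here is
\[
\PS^-(\vv)=\min_i\PS(\vv_{-i})=\big(W-\max_iw_i\big)^{a/d}.
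\]

\subsection{A Lower Bound}

We use Hardy's theorem~\cite[Theorem~1.5]{Duren}: if $P$ is a complex polynomial and $b>0$, then the mean of $|P|^b$ over the circle $|z|=r$ is nondecreasing in $r$.

\begin{lemma}\label{lem:hardy}
Fix $i$ and let $V=W-w_i$. The function $h(r)=e^{r/V}g_i(r)$ is nondecreasing.
\end{lemma}

\begin{proof}
Let $Z$ be the space of complex vectors $(\zeta_j)_{j\ne i}$ with sum zero. Give it Lebesgue measure in any $n-2$ of the coordinates, or a unit mass if $n=2$. Then
\[
f_i(z)=\int_Z\prod_{j\ne i}\varphi_{w_j}\Big(\frac{w_j}{V}z+\zeta_j\Big)\dd\zeta .
\]
Because the $\zeta_j$ sum to zero, the cross terms in the exponent cancel:
\[
\sum_{j\ne i}\frac1{w_j}\Big|\frac{w_j}{V}z+\zeta_j\Big|^2=\frac{|z|^2}{V}+\sum_{j\ne i}\frac{|\zeta_j|^2}{w_j}.
\]
So, for a constant $C>0$ that does not depend on $z$,
\[
h(|z|^2)=C\int_Z\Big|\prod_{j\ne i}\Big(\frac{w_j}{V}z+\zeta_j\Big)\Big|^{2a}\,e^{-\sum_{j\ne i}|\zeta_j|^2/w_j}\dd\zeta .
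\]
Average both sides over a circle about the origin, and apply Hardy's theorem for each $\zeta$.
\end{proof}

\begin{theorem}\label{thm:revenue}
For $d>1$ and $n\ge2$, the revenue of the random walk auction is nondecreasing in every value, and on every profile
\[
R(\vv)\ge d^{-1/d}\,\PS^-(\vv).
\]
\end{theorem}

\begin{proof}
Fix $i$, and take $V$ and $h$ from Lemma~\ref{lem:hardy}. By~\eqref{eq:onevar},
\[
R^d=W^dK=\frac{W^d}{\Gamma(d)}\int_0^\infty h(w_it)\,t^ae^{-tW/V}\dd t
=V^d\;\E\,h\Big(\frac{w_iV}{w_i+V}\,\xi\Big).
\]
Neither $V$ nor $h$ depends on $w_i$, so $R$ is nondecreasing in $w_i$.

It follows that $K(t,\ww_{-i})\le R(\vv)^d/(V+t)^d$ for $t\le w_i$. Equation~\eqref{eq:share} then gives
\[
x_i\le R^d\Big(\frac{w_i}{W^d}+\frac1{V^a}-\frac1{W^a}\Big)
=\frac{R^d}{V^a}\Big(1-(1-s_i)^d\Big)
\le\frac{d\,s_iR^d}{(\PS^-)^d},
\]
by Bernoulli's inequality and $V^a\ge(\PS^-)^d$. Summing over $i$ yields $(\PS^-)^d\le d\,R^d$.
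\end{proof}

The constant is $1/\sqrt2$ for $d=2$, tends to $1$ as $d\to1$, and is never below $e^{-1/e}>0.69$. In large markets it also bounds the loss against the optimal Bayesian auction of~\cite{GOS16}, in which IC and IR need only hold in expectation over the other bidders' values.

\begin{corollary}
Let $d>1$, and let the values be i.i.d.\ from a fixed distribution with $\mu=\E[v_i^{1/a}]<\infty$. Let $\mathrm{OPT}_n$ be the optimal Bayesian revenue with $n$ bidders. Then $\liminf_{n\to\infty}\E[R]/\mathrm{OPT}_n\ge d^{-1/d}$.
\end{corollary}

\begin{proof}
Let $\hat x_i(v_i)$ be the interim share in a Bayesian auction. By Bayesian IR and Jensen's inequality, the interim payment is at most $(v_i\hat x_i)^{1/d}$. H\"older's inequality and $\sum_i\E\,\hat x_i\le1$ give $\mathrm{OPT}_n\le(n\mu)^{a/d}$. On the other hand, $(W-\max_iw_i)/n\to\mu$ almost surely. Apply Theorem~\ref{thm:revenue} and Fatou's lemma.
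\end{proof}

\subsection{A Matching Upper Bound}

Giving up efficiency does not improve the constant in Theorem~\ref{thm:revenue}.

\begin{theorem}\label{thm:tight}
Let $d>1$ and $\alpha>d^{-1/d}$. For all sufficiently large $n$, every robust auction earns less than $\alpha\,\PS^-(\vv)$ on some profile $\vv$.
\end{theorem}

\begin{proof}
Draw the weights independently from $\{1,\dots,H\}$ with $\Pr[w_i\ge k]=1/k$. Their mean is $\mu_H=\sum_{k\le H}1/k$. Fix $i$ and $\vv_{-i}$. Let $x(k)$ and $p(k)$ be bidder $i$'s share and payment at weight $k$, and set $x(0)=p(0)=0$. IC and IR give $k^a(x(k)-x(k-1))\ge p(k)^d-p(k-1)^d$. Summing by parts, her expected share $y$ satisfies
\[
y=\sum_{k\le H}\frac{x(k)-x(k-1)}k\ \ge\ \sum_{k\le H}\frac{p(k)^d-p(k-1)^d}{k^d}
\ \ge\ d\sum_{k<H}\frac{p(k)^d}{(k+1)^{d+1}}+\frac{p(H)^d}{H^d},
\]
where all sums start at $k=1$. By H\"older's inequality, her expected payment is
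\[
\sum_{k<H}\frac{p(k)}{k(k+1)}+\frac{p(H)}H\le\big(d^{-1/d}L_H^{a/d}+1\big)\,y^{1/d},
\qquad L_H=\sum_{k<H}\frac{(k+1)^{1/a}}{k^{d/a}} .
\]
Now average over $\vv_{-i}$ and sum over $i$. The expected shares add up to at most one, so by concavity the expected revenue is at most $(d^{-1/d}L_H^{a/d}+1)\,n^{a/d}$. For fixed $H$, the law of large numbers gives $\E\,\PS^-\sim(n\mu_H)^{a/d}$ as $n\to\infty$. Both $L_H$ and $\mu_H$ are asymptotic to $\ln H$, so it suffices to take $H$ large and then $n$ large.
\end{proof}

\section{Conclusion and Future Work}

When all bidders perceive a payment $p$ as $p^d$ with $d>1$, there is exactly one robust, gift-free, efficient auction. Like Vickrey's, it uses no prior, and its revenue is monotone and comparable to what the bidders other than the highest could pay under full information.

We do not know which other convex functions admit such an auction. Appendix~\ref{app} shows that some do not. The first open cases are power functions whose exponents differ across bidders, and $q(p)=e^p-1$. In both, the analogue of Equation~\eqref{eq:balance} is nonlinear.

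\appendix

\section{Beyond Power Functions}\label{app}

The function below describes a bidder who pays from her own funds up to $1/2$, and at a premium beyond that.

\begin{theorem}\label{thm:no}
Let three bidders have values in $(0,\infty)$ and $q_i(p)=\max\{p,\,8p-7/2\}$. No auction is robust, gift-free, and efficient.
\end{theorem}

Suppose that such an auction exists. We describe profiles by the \emph{costs} $c_i=1/v_i$. By Lemmas~\ref{lem:myerson} and~\ref{lem:eff},
\begin{equation}\label{eq:cost}
x_i(\cc)=c_iQ_i(\cc)+\int_{c_i}^\infty Q_i(t,\cc_{-i})\dd t,\qquad\sum_ix_i(\cc)=1,
\end{equation}
and the following hold:
\begin{itemize}
\item[(E1)] if $Q_i>0$ and $c_j<c_i$, then $Q_j\ge1/2$;
\item[(E2)] if $Q_i>1/2$ and $c_j<8c_i$, then $Q_j\ge1/2$;
\item[(E3)] if $c_i>8c_j$ for some $j$, then $Q_i=0$.
\end{itemize}
Also, $x_i=0$ if and only if $Q_i=0$. By IC, a change in bidder $i$'s report changes $x_i$ and $Q_i$ by amounts of the same sign, and both are nonincreasing in $c_i$. The next lemma lets us identify the auction one region at a time.

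\begin{lemma}\label{lem:region}
Fix a nonempty set $A$ of bidders, the costs of the remaining bidders, and $\beta>1/4$. Let $\Omega$ be the set of profiles in which the bidders in $A$ have distinct costs in $(1/4,\beta)\setminus\{1\}$. Suppose that candidates $\tilde Q_i$ (for all $i$) and $\tilde x_i$ (for $i\notin A$) are given, and that at every $\cc\in\Omega$:
\begin{itemize}
\item[(a)] a bidder in $A$ who reports a cost above $\beta$ pays nothing;
\item[(b)] for $i\notin A$, the pair $(\tilde x_i,\tilde Q_i)$ is $(0,0)$ or the result of some report by $i$;
\item[(c)] one \emph{marginal} bidder $k$ has $0<\tilde Q_k<1/2$ and $c_k<8\min_jc_j$, and every other bidder $j$ has either $c_j<c_k$ and $\tilde Q_j=1/2$, or $c_j>c_k$ and $\tilde Q_j=0$;
\item[(d)] $\sum_i\tilde x_i=1$, where $\tilde x_i=c_i\tilde Q_i+\int_{c_i}^\beta\tilde Q_i(t,\cc_{-i})\dd t$ for $i\in A$.
\end{itemize}
Then $Q_i=\tilde Q_i$ and $x_i=\tilde x_i$ on $\Omega$, for all $i$.
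\end{lemma}

\begin{proof}
Let $\Delta_i=Q_i-\tilde Q_i$, and suppose that $\Delta_i>0>\Delta_j$ at some profile. Then $c_j\le c_k$ and $Q_j<1/2$. If $c_i\ge c_k$, then $c_j<c_i$, contradicting (E1). If $c_i<c_k$, then $Q_i>1/2$ and $c_j<8c_i$, contradicting (E2). So no two of the $\Delta_i$ have opposite signs. By (a), (d), and~\eqref{eq:cost},
\[
\sum_{i\in A}c_i\Delta_i+\sum_{i\notin A}(x_i-\tilde x_i)=-\sum_{i\in A}\int_{c_i}^\beta\Delta_i(t,\cc_{-i})\dd t .
\]
By (b), $x_i-\tilde x_i$ has the sign of $\Delta_i$ for $i\notin A$, so nothing cancels on the left. Hence
\[
\sum_{i\in A}|\Delta_i(\cc)|\le4\sum_{i\in A}\int_{c_i}^\beta|\Delta_i(t,\cc_{-i})|\dd t .
\]
Let $M$ be the supremum over $\Omega$ of $\exp(24\sum_{i\in A}c_i)\sum_{i\in A}|\Delta_i|$. It is finite, because IR gives $Q_i\le4$ for $i\in A$. Each path of integration lies in $\Omega$ except for finitely many points, so the inequality gives $M\le(4\cdot3/24)M$. Thus $M=0$, and every term on the left of the first display vanishes. The claim follows.
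\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:no}]
Each step below holds under any relabeling of the bidders. In applying Lemma~\ref{lem:region} we give $\tilde Q$ only for the marginal bidder, since (c) determines the rest.

\emph{Step 1.} Let $c_2,c_3>2$. If $2<c_1<\min\{c_2,c_3\}$, then IR gives $Q_1<1/2$. By (E1), $Q_2=Q_3=0$, so $x_1=1$. By monotonicity, $x_1=1$ and $Q_2=Q_3=0$ for all $c_1\le2$ as well.

\emph{Step 2.} Fix $c_3>2$, and take $A=\{1,2\}$, $\beta=2$, and $\tilde x_3=\tilde Q_3=0$. Step 1 gives (a). The bidder with cost $m=\max\{c_1,c_2\}$ is marginal, with $\tilde Q=y(m)=1/2-m/4$. Condition (d) is the identity $m(1/2+y(m))+2\int_m^2y=1$. Hence $Q_3=0$ on $\Omega$.

\emph{Step 3.} Take $A=\{1,2,3\}$ and $\beta=2$. Step 2 gives (a). Let $\rho$ be the highest cost and $m$ the middle one. If $\rho>1$, the middle bidder is marginal, with $\tilde Q=y(m)=1/2-(\rho-1)m/\rho^2$. Here (d) is the identity $m(1/2+y(m))+2\int_m^\rho y=1$. If $\rho<1$, the bidder with cost $\rho$ is marginal, with $\tilde Q=(1-\rho^2)/2$. Her candidate share is $1/3-\rho^3/3$, and that of each other bidder is
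\[
u_1(\rho)=\frac13+\frac{\rho^3}6 ,
\]
so (d) holds in this case too.

\emph{Step 4.} From now on let $\beta=3/4$, $\epsilon=\beta/8$, and $\eta=11/108$. These satisfy
\[
\beta-\frac{\beta^3}3+\eta\beta^2=\frac23,\qquad 2\eta<\frac14 .
\]
Fix $c_1=\epsilon$, take $A=\{2,3\}$, and let $\rho=\max\{c_2,c_3\}$. Condition (a) follows from (E3). By Step 3, bidder 1 can obtain $(\tilde x_1,\tilde Q_1)=(u_1(\rho),1/2)$ by reporting a cost in $(1/4,\rho)$. The bidder with cost $\rho$ is marginal, with $\tilde Q=(1-\rho^2)/2+\eta\rho\in(0,1/2)$. Her candidate share is $1/3-\rho^3/3+\eta\rho^2/2$, and that of the other bidder in $A$ is
\[
u_2(\rho)=\frac13+\frac{\rho^3}6-\frac{\eta\rho^2}2 .
\]
The three shares add up to one.

\emph{Step 5.} Fix $c_1=c_2=\epsilon$, take $A=\{3\}$, and let $\rho=c_3$. Again (E3) gives (a). By Step 4, each of bidders 1 and 2 can obtain $(u_2(\rho),1/2)$, which we take as her candidate. Bidder 3 is marginal, with
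\[
\tilde Q_3=\frac{1-\rho^2}2+2\eta\rho-\frac{3\eta}8
=\frac12-\frac{(\rho-2\eta)^2}2-\eta\Big(\frac38-2\eta\Big)\in\Big(0,\frac12\Big).
\]
Her candidate share is $1/3-\rho^3/3+\eta\rho^2=1-2u_2(\rho)$, so (d) holds.

At $\rho=3/10$, Step 5 gives $x_3(\epsilon,\epsilon,3/10)=1/3+1/6000$. By monotonicity, $x_3(\epsilon,\epsilon,\epsilon)>1/3$. The same holds for the other two bidders, so the auction allocates more than one unit at $(\epsilon,\epsilon,\epsilon)$, a contradiction.
\end{proof}

\end{document}
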